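# Motif Selection in Graph Learning: What Does It Cost to Find the Right Expressivity?

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds based on the Tree Mover's Distance favor a graph neural network that counts exactly those motifs whose distance correlates with the labels. We determine how far this principle can be pushed. First, adding motifs can only increase the distance, and we show that no other relation holds: every monotone family of finite pseudometrics is realized exactly, up to one common scale. Second, we determine the cost of finding the right motifs. Consider $T$ layers, graphs with $n$ nodes, $m$ candidate motifs, and a task that two training graphs would solve if the motifs were known. For $m$ superpolylogarithmic and subpolynomial in $n$, learning takes $m^{(1+o(1))(\log_2 n)^{T+1}}$ statistical queries, or $\Theta((\log n)^{T+1}\log m)$ examples, in the worst case. Each layer thus multiplies the exponent by $\log_2 n$. Under the Exponential Time Hypothesis, the same power of the logarithm is optimal for every algorithm that selects the motifs.

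## 1 Introduction

Message passing neural networks (MPNNs) distinguish no more graphs than the Weisfeiler–Leman test (Xu et al., 2019; Morris et al., 2019). A common remedy appends to every node the counts of a family $\mathcal F$ of motifs, which gives $\mathcal F$-MPNNs (Barceló et al., 2021; Bouritsas et al., 2023). A larger family separates more graphs, but it need not predict better.

Maskey et al. (2026) explain this through the $\mathcal F$-Tree Mover's Distance ($\mathcal F$-TMD). Their generalization bound contains a structural term $C\xi$, where $C$ is the Lipschitz constant of the labels and $\xi$ is the distance from the test set to the training set. Since $\xi$ grows with $\mathcal F$, they recommend using the motifs that the labels depend on and no others. They also observe that different distances are hard to compare, and they leave the identification of a suitable pseudometric open. This leads to two questions:

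1. Beyond monotonicity, what does the distance for one motif family imply about the distance for another?
2. If some family explains the labels perfectly, how much data and computation does it take to exploit that fact?

For feature vectors, the second question is easy when each of two classes collapses to a point on the relevant coordinates. A single coordinate then separates the classes. A graph, however, is seen by an MPNN as a nested multiset, and two multisets can differ while all their low-order marginals agree. We show that this effect compounds across layers and determine its exact rate.

### 1.1 Our Contribution

We answer the first question for every dictionary of 2-connected motifs. Monotonicity is the only constraint (Theorem 3.1), so the comparison lemma of Maskey et al. cannot be supplemented by any further general inequality. In particular, the structural term can be an arbitrary function of the motif family with values in $(0,1]$.

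On graphs of limited size, more structure appears. Whenever a family separates two $n$-node graphs in $T$ layers, some $(1+o(1))(\log_2 n)^{T+1}$ of its motifs already do, and this number is optimal (Theorem 3.3).

From this we obtain matching bounds for the second question. Among tasks with $K$ training graphs whose structural term vanishes for an unknown family, the query cost is
$$m^{\Theta(\log K\,(\log n)^{T+1})},$$
with leading constant one for $K=2$ (Corollary 4.4). The lower bound is unconditional and uses unattributed graphs and cycle counts. Theorem 5.1 gives a tight conditional bound on the running time of arbitrary selection algorithms.

### 1.2 Related Work

**Expressivity and Generalization.** Chuang and Jegelka (2022) introduced the TMD. Franks et al. (2024) study when subgraph features improve the margin, Li et al. (2025) relate generalization to the geometry of a fixed encoder, and Vasileiou et al. (2024) use covering numbers of graph pseudometrics. These results take the encoder or the metric as given. Barceló et al. (2021) compare motif families by their distinguishing power.

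**Feature Selection.** For feature vectors that take $K$ values on the relevant coordinates, parities give a lower bound of $m^{\Omega(\log K)}$ statistical queries (Blum et al., 1994). Decision lists give the corresponding upper bound (Rivest, 1987; Blum, 1992; Kearns, 1998). Choosing columns on which one table is contained in another, a relative of our case $T=0$, is W[3]-complete (Bläsius et al., 2022).

**Comparison with Prior Work.** We multiply the feature-selection exponent by $(\log n)^{T+1}$ and prove that this factor is optimal. Several ingredients are borrowed.

- The case $T=0$ of Theorem 3.3 is essentially the bound of Frankl and Pach (1983) on null designs.
- Our hard graphs adapt the parity gadgets of Cai et al. (1992), using one layer per gate.
- The orthogonality argument is that of Blum et al. (1994), in the vector form of Shalev-Shwartz et al. (2017). The grouping in Section 5 is in the style of Pătraşcu and Williams (2010).
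- Bourgain (1986) showed that transportation metrics over Hamming cubes contain all finite metrics with bounded distortion, and Khot and Naor (2006) studied transport between cosets of codes. We use such cosets to realize all $2^m$ distances simultaneously and exactly.

## 2 Preliminaries

Graphs are finite and simple, and $\log$ has base two. Every node has a nonzero real attribute, which equals $1$ in an *unattributed* graph. A *dictionary* $\mathcal D$ is a finite set of motifs. We write $\mathrm{cnt}(P,G;v)$ for the number of subgraphs of $G$ that contain $v$ and are isomorphic to $P$. For $\mathcal F\subseteq\mathcal D$, the feature vector $X_{\mathcal F}(v)$ consists of the attribute of $v$ and its counts for all $P\in\mathcal F$.

**Definition 2.1 (Motif distance).** Let $\mathrm{OT}_c$ denote the minimum $c$-cost of a perfect matching between two node sets, after padding the smaller set with isolated nodes of feature zero. With the Euclidean norm, put
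$$\mathrm{TD}^0(u,v)=\|X_{\mathcal F}(u)-X_{\mathcal F}(v)\|,\qquad 
\mathrm{TD}^{t}(u,v)=\mathrm{TD}^0(u,v)+\mathrm{OT}_{\mathrm{TD}^{t-1}}(\mathcal N(u),\mathcal N(v)),$$
$$d_{\mathcal F}(G,H)=\mathrm{OT}_{\mathrm{TD}^T}(V(G),V(H)).$$

This is the pseudometric $\mathcal F\text{-TMD}^{T+1}$, with unit weights, that Maskey et al. associate with $T$-layer networks. The *$\mathcal F$-tree* of height $t$ at $v$ consists of $X_{\mathcal F}(v)$ and, if $t>0$, the multiset of height-$(t-1)$ trees at its neighbors. Two properties follow by induction on $t$.

- **(P1)** If $\mathcal F'\subseteq\mathcal F$, then $d_{\mathcal F'}\le d_{\mathcal F}$ (Maskey et al., 2026, Lemma G.1).
- **(P2)** $d_{\mathcal F}(G,H)=0$ if and only if $G$ and $H$ have the same multiset of $\mathcal F$-trees of height $T$.

For training and test sets with deterministic binary labels, the two factors of the structural term are
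$$\xi_{\mathcal F}=\max_{G\in\mathcal G_{\rm te}}\min_{H\in\mathcal G_{\rm tr}}d_{\mathcal F}(G,H),\qquad C_{\mathcal F}=\max_{y_G\ne y_H}\frac1{d_{\mathcal F}(G,H)}.$$
Here $\xi_{\mathcal F}$ is defined as in the main text of Maskey et al. None of our proofs relies on their generalization bound.

## 3 Relations Between Motif Distances

We first characterize the families of distances that a dataset can have. The proofs for this section are in Appendices A and B.

**Theorem 3.1.** *Let $T\ge1$, and let $\mathcal D$ consist of pairwise non-isomorphic 2-connected graphs. For pseudometrics $(\rho_{\mathcal F})_{\mathcal F\subseteq\mathcal D}$ on $\{1,\dots,p\}$, the following are equivalent.*

*i) $\rho_{\mathcal F'}\le\rho_{\mathcal F}$ whenever $\mathcal F'\subseteq\mathcal F$.*

*ii) There are graphs $G_1,\dots,G_p$ and $\lambda>0$ such that $d_{\mathcal F}(G_u,G_v)=\lambda\rho_{\mathcal F}(u,v)$ for all $u,v,\mathcal F$.*

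*If the family is monotone and integer-valued, and $P_*$ is a further 2-connected motif, then ii) also holds for $d_{\mathcal F\cup\{P_*\}}$ with unattributed regular graphs.*

For example, let $\mathcal F_l$ contain the cycles of length at most $l$. Taking $P_*$ to be the triangle, the hierarchy $\mathcal F_3\subset\dots\subset\mathcal F_l$ realizes every increasing chain of rational pseudometrics on unattributed graphs.

**Corollary 3.2.** *For $T$ and $\mathcal D$ as above and every function $\omega:2^{\mathcal D}\to(0,1]$, some labeled dataset satisfies $C_{\mathcal F}\xi_{\mathcal F}=\omega(\mathcal F)$ for all $\mathcal F$.*

Theorem 5.1 of Maskey et al. keeps one constant $C$ while enlarging the family. If each family receives its own best constant, the structural term can rise and fall in any order. Its values on all other families do not restrict its value in $(0,1]$ on the remaining one.

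The graphs in Theorem 3.1 are large. The next result shows that, at fixed depth, they must be superpolynomial in $|\mathcal D|$.

**Theorem 3.3.** *Let $T\ge0$.*

*i) Suppose that $G,H$ have at most $n$ nodes and degrees at most $\Delta$, where $\Delta\ge1$. If $d_{\mathcal F}(G,H)>0$, then $d_{\mathcal F'}(G,H)>0$ for some $\mathcal F'\subseteq\mathcal F$ with*
$$|\mathcal F'|\le\lfloor\log 2n\rfloor\,\lfloor\log2\Delta\rfloor^T.$$

*ii) For every $r\ge2$, there are a family $\mathcal F$ of $r^{T+1}$ cycles and two unattributed graphs with at most $7r^{2T+2}2^r$ nodes whose distance is positive for $\mathcal F$ and zero for every proper subfamily.*

For fixed $T$, part ii) allows $r=\log n-O(\log\log n)$. The largest number of motifs needed to separate two $n$-node graphs is therefore $(1+o(1))(\log n)^{T+1}$.

## 4 Learning With an Unknown Pseudometric

### 4.1 Problem Setup and Assumptions

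We study the case in which the structural term is as favorable as possible.

**Definition 4.1 (Aligned task).** A task consists of a distribution over graphs with deterministic labels in $\{\pm1\}$ and at most $K$ labeled training graphs, called *anchors*. All graphs have at most $n$ nodes. The task is *aligned with* $\mathcal F$ if every graph in the support is at $d_{\mathcal F}$-distance zero from an anchor, and graphs at distance zero, including anchors, have equal labels.

Thus $\xi_{\mathcal F}=0$. For unattributed graphs we also have $C_{\mathcal F}\le1$, since all features are integers. A learner who knows $\mathcal F$ makes no errors by copying the label of the nearest anchor.

Our learner knows $T$, the anchors and a dictionary $\mathcal D\supseteq\mathcal F$ of size $m$. It has unlimited computation and two sources of information.

- It may draw $N$ independent labeled examples.
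- It may make $k$ adaptive *queries of tolerance $\tau\le1/2$*. A query is a function $\phi(G,y)$ with values in a Euclidean unit ball of any dimension. The answer is a vector within distance $\tau$ of $\mathbb E\phi$.

These are the statistical queries of Kearns (1998), with vector values. A step of gradient descent is one query if per-example gradients are clipped to norm one and their mean is known to accuracy $\tau$. This holds for networks of any size and expressivity.

### 4.2 Main Results

The proofs for this section are in Appendix C. We begin with the upper bounds.

**Theorem 4.2.** *Let $K\ge2$, $s=\lfloor\log2n\rfloor^{T+1}$ and $M=K(m+1)^{s\lfloor\log K\rfloor}$. For every dictionary, an aligned task can be learned to error $\varepsilon$ with $2M^2$ queries of tolerance $\varepsilon/(2M)$.*

*If $K=2$, then $M$ queries of tolerance $\varepsilon/2$ suffice. Alternatively, $\lceil\varepsilon^{-1}\ln(M/\delta)\rceil$ examples suffice with probability $1-\delta$.*

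The lower bound treats examples and queries together.

**Theorem 4.3.** *Let $T\ge0$, $r,q\ge2$ and $\kappa\ge1$, and put*
$$h=\kappa r^{T+1},\qquad m=hq,\qquad Q=q^h.$$
*There are $Q$ tasks on unattributed graphs with at most $7m^22^r$ nodes, each aligned with a subfamily of the cycles $\{C_5,C_9,\dots,C_{4m+1}\}$. They share one graph distribution and the same $2^\kappa$ labeled anchors. For a uniformly chosen task and suitable valid query answers, every learner satisfies*
$$\Pr\Big[\text{test error}<\frac{1-\tau}2\Big]\le\frac{2^N(k+1)}{\tau^2Q}.$$

For $\kappa=1$, each of these tasks is solved by a ReLU $\mathcal F$-MPNN with one scalar channel, and the weights are the same for all tasks. The whole difficulty lies in the choice of $\mathcal F$.

Taking $r=q=2$ and $\kappa=1$ gives graphs of degree at most $10$ with $O(m^2)$ nodes, depth $T=\log m-2$, and $Q=2^{m/2}$. At logarithmic depth, exhaustive search over all $2^m$ families is thus optimal up to a factor two in the exponent. Five layers and 128 candidate cycles already give $Q=2^{64}$.

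At fixed depth the bounds match more closely. Say that a learner *succeeds* if, on every aligned task, it reaches error at most $1/5$ with probability at least $1/2$. The *query cost* is the infimum of $(k+1)/\tau^2$ over successful learners with $N=0$. The *sample complexity* is the least $N$ of a successful learner with $k=0$.

**Corollary 4.4.** *Fix $T$, and let $\mathcal D$ consist of all cycles of length at most $m+2$. Let $K\ge 2$ and $n\to\infty$ with $\log m=o(\log n)$ and $\log(\log K\cdot\log n)=o(\log m)$. Then the query cost is*
$$m^{\Theta(\log K\,(\log n)^{T+1})}.$$
*For $K=2$, the query cost is $m^{(1+o(1))(\log n)^{T+1}}$ and the sample complexity is $\Theta((\log n)^{T+1}\log m)$.*

## 5 Can Any Algorithm Select the Motifs Faster?

Query bounds do not constrain algorithms that inspect individual examples. We therefore consider the following decision problem, $\mathrm{SELECT}_T$. The input consists of two anchors with opposite labels, a list of labeled graphs, and the counts of all dictionary motifs at all nodes. The graphs are unattributed. The question is whether the data are aligned with some subfamily. The counts are supplied, so the cost of computing them plays no role.

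The Exponential Time Hypothesis (ETH) implies that 3-SAT with $\mu$ clauses has no algorithm with running time $2^{o(\mu)}$ (Impagliazzo et al., 2001).

**Theorem 5.1.** *Fix $T\ge0$. On inputs of length $L$, $\mathrm{SELECT}_T$ can be solved in time $L^{O((\log L)^{T+1})}$. Under ETH, it cannot be solved in time $L^{o((\log L)^{T+1})}$.*

The problem asks whether the best structural term is zero, where families with $C_{\mathcal F}=\infty$ are excluded. The lower bound therefore also applies to approximating that term within any factor. The proof is in Appendix D.

## 6 Conclusion

Motif distances obey monotonicity and no other general relation. Even when one of them explains the labels perfectly, finding it has a quasi-polynomial worst-case cost, whose exponent gains a factor $\log n$ with each layer. A guarantee that dispenses with prior knowledge of the pseudometric has to pay this cost.

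**Limitations.** All results are worst-case statements. The constructions use subgraph counts, while the upper bounds hold for arbitrary node features. The tasks in Theorem 4.3 are parities, so Gaussian elimination can predict their labels from $O(m)$ examples. Theorem 5.1 covers all algorithms, but it concerns selection rather than prediction. We determine the leading constant of the exponent only for $K=2$.

**Future Work.** Our lower bounds also hold for the larger class of tasks with $C_{\mathcal F}\xi_{\mathcal F}\le\varepsilon$, but our upper bounds need $\xi_{\mathcal F}=0$. We do not know whether the query cost remains quasi-polynomial for that larger class.

## A Proofs of Theorem 3.1 and Corollary 3.2

The implication ii) ⇒ i) is (P1). For the converse, assume $p\ge2$ and write $\mathcal D=\{P_1,\dots,P_m\}$.

**Step 1: Prescribing motif counts.**

**Lemma A.1.** *There is an integer $c\ge1$, depending only on $\mathcal D$, with the following property. For every graph $B$ and map $b:V(B)\to\mathbb Z^m$, there are an integer $D\ge2$, a vector $b_0$, a finite set $\Gamma$ and a graph on $V(B)\times\Gamma$ in which every node $(v,\gamma)$*

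- *has $D$ neighbors over $v$, one neighbor over each neighbor of $v$ in $B$, and no others;*
- *has count vector $b_0+c\,b(v)$.*

*Proof.* Let $P_0$ be a single edge, and set $S_{ij}=\sum_{a\in V(P_j)}\mathrm{cnt}(P_i,P_j;a)$ for $0\le i,j\le m$. When the motifs are sorted by their number of edges, $S$ is triangular with positive diagonal. Put $c=\det S$ and
$$t(v)=t_0\mathbf 1+cS^{-1}(0,b(v)).$$
For a large integer $t_0\ge1$, all entries of all $t(v)$ are nonnegative integers.

We form a collection of disjoint *blocks*, and assign each block node $a$ to a node $v(a)$ of $B$. For each $v$ and $j$, take $t_j(v)$ copies of $P_j$ with all nodes assigned to $v$. For each edge $uv$ of $B$, take one edge with its ends assigned to $u$ and $v$.

Give every block node $a$ its own free generator $g_a$. Let $f\ge3$ bound the number of nodes of each motif. Free groups are residually finite, so there is a finite quotient $\Gamma$ in which no nonempty reduced word of length at most $2f$ is trivial. For each block and each $\gamma\in\Gamma$, place a copy of the block on the nodes $(v(a),\gamma g_a)$. Every node over $v$ then plays each role $a$ with $v(a)=v$ exactly once.

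Consider the incidence multigraph between nodes and placed copies. Along a cycle, consecutive incidences have different roles. The cycle therefore spells a reduced word $g_{a_1}^{-1}g_{a_2}g_{a_3}^{-1}\cdots$ that is trivial in $\Gamma$, so its length exceeds $2f$. Hence each copy is placed injectively, two copies share at most one node, and every cycle of length at most $f$ in the union lies in one copy.

Any two edges of a 2-connected graph lie on a common cycle. Thus every occurrence of a motif lies in one placed copy. The degree within the fiber and the motif counts at $(v,\gamma)$ are consequently the entries of $St(v)=t_0S\mathbf 1+c(0,b(v))$. ∎

**Step 2: Building the dataset.** Form a multigraph on $\{1,\dots,p\}$. For each pair $u<v$ and each $\mathcal A\subseteq\mathcal D$, it has *two* parallel edges with label $\mathcal A$ and length $\rho_{\mathcal A}(u,v)$. Number the edges $e=1,\dots,k$, with labels $\mathcal A_e$ and lengths $\ell_e$.

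For an edge set $z\in\mathbb F_2^k$, let $\partial z\in\mathbb F_2^p$ be its vector of degree parities. The sets
$$Z_u=\{z:\partial z=\mathbf 1_{\{1\}}+\mathbf 1_{\{u\}}\}$$
are nonempty cosets of $\ker\partial$, so they have equal size.

Choose a positive integer $\Lambda\ge\max_e\ell_e$, and put $R=(m+1)\Lambda$ and $L=3R(k+1)^T$. The graph $B_u$ has one clique $\{(z,e):1\le e\le k\}$ for each $z\in Z_u$. Apply Lemma A.1 to the disjoint union of all $B_u$, with
$$b(z,e)_i=\Lambda z_e\,\mathbb 1[P_i\notin\mathcal A_e].$$
Let $G_u$ be the part over $B_u$. A node over $(z,e)$ has *index* $e$ and receives the attribute $c(Le+\ell_ez_e)$. All $G_u$ are regular of degree $k-1+D$ and have the same number $n$ of nodes, so no padding occurs. Fix $\mathcal F$, and measure costs in units of $c$.

**Step 3: Optimal matchings preserve indices.** Let $J$ be the $k\times k$ all-ones matrix. The numbers of neighbors of each index are given by $J+(D-1)I$. Write
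$$\sum_{j=0}^t(J+(D-1)I)^j=\alpha_tI+\beta_tJ.$$
A height-$t$ tree with root index $e$ has $\alpha_t\mathbb 1[e'=e]+\beta_t$ nodes of index $e'$. Here $\alpha_t=\sum_{j\le t}(D-1)^j$, and $\beta_T>0$ because $T\ge1$. The size of the tree is
$$W_t=\sum_{j\le t}(k+D-1)^j\le(k+1)^t\alpha_t.$$

Features of nodes with equal indices differ by at most $R$. Matching index by index gives $\mathrm{TD}^t\le RW_t$ for such nodes.

In general, $\mathrm{TD}^t$ is at least the difference between the attribute sums of the two trees. For different root indices and $t\le T$, this gives
$$\mathrm{TD}^t\ge L\alpha_t-\Lambda W_t\ge2RW_t.$$

If two node sets have the same index multiplicities, the mismatched pairs in a matching can be rematched among themselves with equal indices. This strictly lowers the cost. Thus every optimal matching between such sets preserves indices. By induction, nodes over $(z,e)$ and $(z',e)$ have
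$$\mathrm{TD}^T=\sum_{e':\,z_{e'}\ne z'_{e'}}\big(\alpha_T\mathbb 1[e'=e]+\beta_T\big)\,w_{e'},\qquad w_{e'}=\sqrt{\ell_{e'}^2+\Lambda^2|\mathcal F\setminus\mathcal A_{e'}|}.\tag{1}$$

**Step 4: Computing the distance.** Each $w_{e'}$ is at least the $\rho_{\mathcal F}$-distance between the ends of $e'$. This follows from monotonicity if $\mathcal F\subseteq\mathcal A_{e'}$, and from the choice of $\Lambda$ otherwise.

Let $u\ne v$, $z\in Z_u$ and $z'\in Z_v$. The edge set $z+z'$ has odd degree exactly at $u$ and $v$, so it contains a path between them. By the triangle inequality, (1) is at least $\beta_T\rho_{\mathcal F}(u,v)$.

Conversely, for each index $e$, choose an edge $e^*\ne e$ between $u$ and $v$ with label $\mathcal F$. One exists because the edges were doubled. Match $(z,e,\gamma)$ to $(z+\mathbf 1_{\{e^*\}},e,\gamma)$. This is a bijection from $V(G_u)$ to $V(G_v)$, and each pair costs exactly $\beta_T\rho_{\mathcal F}(u,v)$. Hence ii) holds with $\lambda=cn\beta_T$.

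For the unattributed version, apply Lemma A.1 to $\mathcal D\cup\{P_*\}$ with the integer $Le+\ell_ez_e$ as the target for $P_*$. Its count takes the place of the attribute. The offset $b_0$ cancels in every difference, so Steps 3 and 4 are unchanged. ∎

*Proof of Corollary 3.2.* Take two training points $A,B$ with opposite labels and one test point $G$ with the label of $A$. With $\theta=1/\min\omega$, put
$$\rho_{\mathcal F}(A,B)=\rho_{\mathcal F}(G,B)=\theta^{|\mathcal F|},\qquad \rho_{\mathcal F}(G,A)=\omega(\mathcal F)\,\theta^{|\mathcal F|}.$$
These metrics are monotone in $\mathcal F$. In the realization given by Theorem 3.1, $C_{\mathcal F}=1/(\lambda\theta^{|\mathcal F|})$ and $\xi_{\mathcal F}=\omega(\mathcal F)\lambda\theta^{|\mathcal F|}$. ∎

## B Proof of Theorem 3.3

### B.1 The Upper Bound

**Lemma B.1.** *Let $U$ be a nonempty finite set. Suppose that each subfamily of $\mathcal F$ induces a partition of $U$, and that larger subfamilies induce finer partitions. Suppose also that any two members of $U$ are separated by a subfamily of size at most $s$. Then some subfamily of size at most $s\lfloor\log|U|\rfloor$ induces a partition with a singleton class.*

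*Proof.* If $|U|=1$, take the empty family. Otherwise, separate two members using at most $s$ motifs. The smallest resulting class has at most $|U|/2$ members. Apply induction to that class and take the union of the two subfamilies. ∎

Consider two different multisets of at most $j$ $\mathcal F$-trees each. Suppose that any two distinct trees among them are separated by at most $s$ motifs. Let $U$ be the set of trees whose multiplicities differ, so that $1\le|U|\le2j$. Lemma B.1 isolates one member of $U$ with a subfamily $\mathcal F'$ of size at most $s\lfloor\log2j\rfloor$. All other trees with the same restriction to $\mathcal F'$ have equal multiplicities in the two multisets. Hence the multisets of $\mathcal F'$-trees differ.

Two different trees of height zero are separated by at most one motif. Two different trees of height $t$ differ at the root or in their multisets of at most $\Delta$ subtrees. By induction, at most $\lfloor\log2\Delta\rfloor^t$ motifs separate them. One more application with $j=n$, together with (P2), proves part i). ∎

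### B.2 The Parity Graphs

Fix $T\ge0$, $r\ge2$ and $q,\kappa\ge1$. Put $h=\kappa r^{T+1}$ and $m=hq$. We identify $i\in\{1,\dots,m\}$ with the cycle $C_{4i+1}$ and split these motifs into $h$ *slots* of size $q$. A *transversal* is a family with exactly one motif from each slot. For every $x\in\mathbb F_2^m$ we build an unattributed graph $G_x$.

**Step 1: Switches.** Let $\ell=4i-1$. An *$i$-switch* at a node $o$, in state $\zeta\in\mathbb F_2$, has new nodes $(j,\sigma)$ for $0\le j<\ell$ and $\sigma\in\mathbb F_2$. Its edges are
$$o\sim(0,\sigma),\qquad (j,\sigma)\sim(j+1,\sigma)\ \ (j<\ell-1),\qquad(\ell-1,\sigma)\sim(0,\sigma+\zeta).$$
In state $0$, its only cycles have length $\ell$. In state $1$, it has one cycle of length $2\ell$ and two cycles of length $\ell+2=4i+1$, both through $o$. In either state, exchanging all *twins* $(j,0)$ and $(j,1)$ is an automorphism.

**Step 2: The skeleton.** Take $\kappa$ complete $r$-ary trees of height $T$. We call them *formulas* and their vertices *gates*. Leaves have level $0$ and roots have level $T$. Give each leaf its own $r$ slots.

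For $a\in\mathbb F_2^r$, write $|a|=\sum_ja_j\in\mathbb F_2$. Each gate $g$ contributes the nodes $(g,a)$ for $a\in\mathbb F_2^r$, except that a root contributes only those with $|a|=0$. If $g_j$ is the $j$-th child of $g$, then
$$(g,a)\sim(g_j,b)\quad\Longleftrightarrow\quad a_j=|b|.$$
For each node $(g,a)$ of a leaf, each $j$, and each motif $i$ in the $j$-th slot of $g$, attach an $i$-switch. Its state is $1$ if and only if $a_j=x_i$. This completes $G_x$.

There are at most $h\le m$ gates, so the number of nodes is at most
$$2^r\Big(m+\sum_{i\le m}(8i-2)\Big)\le7m^22^r.$$
For $r=q=2$, all degrees are at most $10$.

The skeleton is bipartite, and each switch meets the rest of the graph in one node. Therefore motif $i$ occurs only in $i$-switches of state $1$. Its count is $2$ at the attachment node and at most $2$ at the other nodes of such a switch.

**Step 3: What a family sees.** For a transversal $\mathcal F$, let $\mathcal F_c$ be its part in formula $c$, and put $\pi_c(x)=\sum_{i\in\mathcal F_c}x_i\in\mathbb F_2$.

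**Lemma B.2.**

*a) If $x+x'$ is constant on each slot and equals $1$ on an even number of slots of each formula, then $G_x\cong G_{x'}$.*

*b) For any family $\mathcal F$, if $x$ and $x'$ agree on $\mathcal F$, then $d_{\mathcal F}(G_x,G_{x'})=0$.*

*c) For a transversal $\mathcal F$, we have $d_{\mathcal F}(G_x,G_{x'})=0$ if and only if $\pi_c(x)=\pi_c(x')$ for all $c$.*

*Proof.* a) Define $\epsilon_g\in\mathbb F_2^r$ recursively. At a leaf, its $j$-th entry is the value of $x+x'$ on the $j$-th slot. At any other gate, its $j$-th entry is $|\epsilon_{g_j}|$. By assumption, $|\epsilon_g|=0$ at each root. The map $(g,a)\mapsto(g,a+\epsilon_g)$ thus preserves the skeleton and matches the switch states of $G_x$ with those of $G_{x'}$.

b) The two graphs have the same node set and the same $\mathcal F$-features. Passing from one to the other only replaces some neighbors by their twins, and twins have equal trees. By induction on the height, every node has the same $\mathcal F$-tree in both graphs.

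c) Suppose that the parities agree. On each slot, add to $x$ the constant $x_i+x'_i$, where $i$ is the motif of $\mathcal F$ in that slot. By a), the resulting graph is isomorphic to $G_x$. By b), it is at distance zero from $G_{x'}$.

For the converse, fix $c$ and define
$$\psi^0(v)=\mathrm{ReLU}\Big(\tfrac12\sum_{i\in\mathcal F_c}\mathrm{cnt}(C_{4i+1},G_x;v)-(r-1)\Big),$$
$$\psi^t(v)=\mathrm{ReLU}\Big(\sum_{u\in\mathcal N(v)}\psi^{t-1}(u)-(r-1)\Big).$$
Assign a vector $a^g$ to each gate of formula $c$. At a leaf, $a^g_j=x_i$ for the motif $i\in\mathcal F$ in the $j$-th slot. Elsewhere, $a^g_j=|a^{g_j}|$. We claim that $\psi^t$ is the indicator of those nodes $(g,a^g)$ of level $t$ that exist in $G_x$.

For $t=0$, the half-sum at a leaf node $(g,a)$ of formula $c$ counts the coordinates in which $a$ and $a^g$ agree. At every other node it is at most $1\le r-1$. For $t\ge1$, the neighbor sum at a level-$t$ node $(g,a)$ of formula $c$ again counts the agreements between $a$ and $a^g$. Every other node is adjacent to nodes of at most one level-$(t-1)$ gate of formula $c$, so its sum is at most $1$. The claim follows.

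At the root $g$, we have $|a^g|=\pi_c(x)$. The node $(g,a^g)$ exists exactly when this parity is zero. Hence
$$\sum_v\psi^T(v)=\mathbb 1[\pi_c(x)=0].$$
The left side depends only on the multiset of $\mathcal F$-trees of height $T$, so (P2) completes the proof. ∎

**Step 4: Proof of part ii).** Take $\kappa=1$, and let $x^*$ be the indicator of the first slot. By Lemma B.2 c) and (P1), every family that meets all slots separates $G_0$ from $G_{x^*}$.

Suppose instead that $\mathcal F$ misses a slot, and let $x'$ be the indicator of that slot. Then $G_{x^*}\cong G_{x'}$ by a), and $d_{\mathcal F}(G_0,G_{x'})=0$ by b). Thus
$$d_{\mathcal F}(G_0,G_{x^*})>0\quad\Longleftrightarrow\quad\mathcal F\text{ meets every slot}.\tag{2}$$
Setting $q=1$ proves part ii). ∎

## C Proofs of the Results in Section 4

### C.1 Proof of Theorem 4.2

Let the task be aligned with $\mathcal F$. By (P1), a graph in the support remains at distance zero from its anchor under every $\mathcal F'\subseteq\mathcal F$.

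**Step 1: Two anchors.** We may assume that the anchors $A,B$ have different labels, since otherwise a constant prediction is correct. For each $\mathcal F'\subseteq\mathcal D$ of size at most $s$, consider the classifier that predicts $y_A$ if $d_{\mathcal F'}(G,A)=0$ and $y_B$ otherwise. There are at most $M$ such classifiers. By Theorem 3.3 i), one of them has error zero.

Estimating all their errors to tolerance $\varepsilon/2$ and choosing the smallest estimate gives error at most $\varepsilon$. With examples, choose any consistent classifier. The probability that some classifier of error above $\varepsilon$ is consistent with $N$ examples is at most $Me^{-\varepsilon N}$.

**Step 2: A decision list for general $K$.** A *test* is a pair $(A,\mathcal F')$, where $A$ is an anchor and $|\mathcal F'|\le s\lfloor\log K\rfloor$. It *fires* on $G$ if $d_{\mathcal F'}(G,A)=0$. There are at most $M$ tests.

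Keep one anchor from each zero-distance class of $d_{\mathcal F}$. By Theorem 3.3 i) and Lemma B.1, some test $(A,\mathcal F')$ with $\mathcal F'\subseteq\mathcal F$ fires on the kept anchor $A$ and on no other kept anchor. Remove $A$ and repeat. This produces a *target list* of tests. On each graph in the support, the first test in the list that fires belongs to that graph's own anchor.

**Step 3: Learning a list.** Put $\tau=\varepsilon/(2M)$ and start with the empty list. For each unused test and each label $b$, query the probability that no used test fires, this test fires, and $y\ne b$. If some answer is at most $\tau$, append that test with prediction $b$ and repeat. Otherwise stop. This takes at most $2M^2$ queries.

The first unused test of the target list always qualifies, because its true probability is zero for the label of its anchor. So the procedure stops only after all target tests are used, and then it covers the whole support. Each appended test contributes error at most $2\tau$. The total error is at most $\varepsilon$. ∎

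### C.2 Proof of Theorem 4.3

**Step 1: The tasks.** Draw $x\in\mathbb F_2^m$ uniformly. For each of the $Q=q^h$ transversals $\mathcal F$, label $G_x$ by
$$\chi_{\mathcal F}(x)=(-1)^{\sum_{i\in\mathcal F}x_i}.$$
The anchors are the $2^\kappa$ graphs for which $x$ is constant on the first slot of each formula and zero elsewhere. Their labels do not depend on $\mathcal F$, and they realize every value of $(\pi_1,\dots,\pi_\kappa)$. By Lemma B.2 c), the task is aligned with $\mathcal F$. For $\kappa=1$, the network $\psi^T$ with sum pooling determines its label.

**Step 2: One query.** Write a query as $\phi(G_x,y)=\phi_0(x)+y\,\phi_1(x)$, so that $\|\phi_1(x)\|\le1$. The characters $\chi_{\mathcal F}$ are orthonormal. Bessel's inequality in each coordinate gives
$$\sum_{\mathcal F}\|\mathbb E[\chi_{\mathcal F}\phi_1]\|^2\le1.$$
Hence the *default answer* $\mathbb E\phi_0$ is valid for all but at most $\tau^{-2}$ tasks. We give this answer whenever it is valid, and the exact expectation otherwise.

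Likewise, a classifier $g$ has error $(1-\mathbb E[\chi_{\mathcal F}g])/2$. This is below $(1-\tau)/2$ for at most $\tau^{-2}$ tasks.

**Step 3: Putting everything together.** Fix the learner's random choices and the $N$ sampled graphs, which are independent of $\mathcal F$. For each of the $2^N$ possible label sequences, run the learner with default answers. Mark a task if, in one of these runs, an answer is invalid for it or the output has error below $(1-\tau)/2$ on it. At most $2^N(k+1)\tau^{-2}$ tasks are marked.

On an unmarked task, the actual run is one of the simulated runs, so its error is at least $(1-\tau)/2$. Dividing by $Q$ and averaging over the fixed choices proves the theorem. ∎

### C.3 Proof of Corollary 4.4

Apply Theorem 4.3 with
$$\kappa=\lfloor\log K\rfloor,\qquad r=\Big\lfloor\log\frac n{7m^2}\Big\rfloor,\qquad q=\Big\lfloor\frac m{4\kappa r^{T+1}}\Big\rfloor.$$
The construction uses at most $m/4$ motifs. They have length at most $m+1$ and hence belong to $\mathcal D$, and the graphs have at most $n$ nodes. The assumptions give $r=(1-o(1))\log n$ and $\log q=(1-o(1))\log m$. Therefore both $\log Q$ and $\log M$ equal
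$$(1+o(1))\,\kappa(\log n)^{T+1}\log m.$$

Since $1/5<(1-\tau)/2$, a successful learner needs $2^N(k+1)/\tau^2\ge Q/2$. The query cost is thus at least $Q/2$. Taking $k=0$ and $\tau=1/2$ shows that the sample complexity is at least $\log Q-3$.

Theorem 4.2 bounds the query cost by $O(M^4)$. For $K=2$, it bounds the query cost by $O(M)$ and the sample complexity by $O(\log M)$. ∎

## D Proof of Theorem 5.1

**Step 1: The algorithm.** Suppose that the data are aligned with $\mathcal F$. By Theorem 3.3 i), a subfamily of size at most $\lfloor\log2L\rfloor^{T+1}$ separates the anchors. By (P1), the data are aligned with this subfamily too. We enumerate all families of at most that size and check each in polynomial time by color refinement, using (P2).

**Step 2: The reduction.** Given a 3-CNF with $\mu\ge2$ clauses, put $r=\lceil\mu^{1/(T+2)}\rceil$. Repeat clauses until there are $r^{T+2}$, and divide them into $r^{T+1}$ groups of $r$ clauses. Each group involves at most $3r$ variables. If a group is unsatisfiable, reject. Otherwise, list its satisfying assignments, with repetitions, to obtain exactly $q=8^r$ entries.

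Use the graphs of Appendix B.2 with $\kappa=1$. Identify groups with slots and list entries with motifs. The anchors are $G_0$ with label $+1$ and $G_{x^*}$ with label $-1$.

For each variable and each pair of groups that contain it, let $x$ be the indicator of the motifs in those two slots that set the variable to true. Add $G_x$ with label $+1$. A transversal has even parity on $x$ exactly when its assignments for the two groups agree on that variable.

**Step 3: Correctness.** The restrictions of a satisfying assignment form a transversal with even parity on every added vector. By Lemma B.2 c), the data are aligned with it.

Conversely, suppose that the data are aligned with $\mathcal F$. Then $\mathcal F$ separates the anchors, so by (2) it contains a transversal $\mathcal F'$. Every added graph is at $d_{\mathcal F}$-distance zero from $G_0$, and hence also at $d_{\mathcal F'}$-distance zero. By Lemma B.2 c), all its parities are even. The assignments selected by $\mathcal F'$ therefore agree on shared variables and together satisfy the 3-CNF.

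**Step 4: Size.** For fixed $T$, the graphs and their count tables have total length $L=2^{\Theta(r)}$. They can be written in time $2^{O(r)}$, since the counts are read off the switches. An algorithm with running time $L^{o((\log L)^{T+1})}$ would decide satisfiability in time $2^{o(r^{T+2})}=2^{o(\mu)}$, contradicting ETH. ∎
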